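\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\define}[1]{\textit{#1}}
\newcommand{\lattice}[1]{\mathbf{#1}}
\newcommand{\sheaf}[1]{\mathcal{#1}}
\newcommand{\fc}{\trianglelefteq}
\renewcommand{\vec}[1]{\mathbf{#1}}
\renewcommand{\phi}{\varphi}

\title{\LARGE \bf The Tarski Laplacian Computes Every Function Computable by Anonymous, Unacknowledged, Finite-State Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat flow of the asynchronous Tarski Laplacian is a gossip algorithm whose limit does not depend on the order in which agents fire. We prove a converse. Consider a deterministic protocol for anonymous agents that exchange unacknowledged messages from a finite alphabet. Suppose that, on every finite labeled network, its outputs converge to limits that are the same for all live firing sequences. If the agents have finite memory, then these limits can be read off, node by node, from heat flow on a finite lattice. The same holds with unlimited memory, provided that agents change state only on hearing a message and that the protocol tolerates losses on individual links. No order on the states is assumed. The lattice is explicit, and its exponential size cannot be avoided in general. In both settings, the computable properties are exactly the Boolean combinations of least fixed points of positive formulae in the possibility modality.
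\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Gossip algorithms compute over a network by repeated local exchanges, with no coordinator and no fixed order of communication \cite{boyd}. For real-valued data, the basic example is diffusion by the graph Laplacian. For ordered data, that role is played by the Tarski Laplacian of a sheaf of lattices \cite{gr}. Riess and Ghrist \cite{rg} gave an asynchronous version of this operator and identified the equilibria of its heat flow with the sections of the sheaf, assuming only that every agent keeps firing. The limit of the flow is the same for all such firing orders.

This insensitivity comes from the lattice, in which states can only descend. A general protocol has no such structure. An agent may count, time out, reset, or cycle through its states forever while its output settles. One would expect this freedom to add computing power, so that lattices would be one convenient design among many.

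We show that it adds none, for deterministic anonymous agents that send unacknowledged messages from a finite alphabet and must be correct on all networks under all live firing sequences. Every function they compute is a local read-out of Tarski heat flow (Theorem~\ref{thm:main}). We prove this for finite-memory agents in the broadcast model of \cite{rg}, and for event-driven agents with unlimited memory on lossy links. We do not settle the case of unlimited memory without losses.

The proof shows that an agent's limiting output depends only on its label and on the set of messages it could be made to hear if its surroundings were copied often enough. These sets are the limit of a heat flow. The difficulty is that convergence permits any finite number of errors. One must therefore build a single \emph{finite} network on which a supposed counterexample errs forever, although every auxiliary agent in it has to keep firing.

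\paragraph*{Related work}
That semilattices suffice for order-independent convergence is the principle behind chaotic iteration \cite{cousot} and replicated data types \cite{crdt}. The CALM theorems \cite{ameloot,hellerstein} equate freedom from coordination with monotonicity of a specification. They do not describe finite-alphabet gossip, where some monotone properties are not computable (\S\ref{sec:cycles}). Functions of the agents' inputs computable by other consensus mechanisms are studied in \cite{cortes,hendrickx}.

Three earlier results are closest to ours. Angluin, Aspnes, Eisenstat and Ruppert \cite[Thm.~39]{aaer} show that anonymous all-to-all message passing under weak fairness detects only which inputs are present. Czerner, Guttenberg, Helfrich and Esparza \cite{czerner} allow arbitrary graphs, but classify only properties of the label counts. Reiter \cite{reiter} treats properties of the graph and obtains a least-fixed-point logic. His automata read all their incoming neighbors at once, accept irrevocably, and are assumed to have a state diagram that is acyclic apart from loops. Here the properties depend on the graph, outputs may be revised, and the order is a conclusion of the theorem.

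We borrow three devices: lifting runs along coverings \cite{angluin}, copying agents to deliver any reachable message \cite{delzanno,reiter}, and the estimate behind Lindsey's lemma \cite{chor}.

\paragraph*{Outline}
After background (\S\ref{sec:bg}) and the model (\S\ref{sec:problem}), we state the main theorem and construct the lattice (\S\ref{sec:universal}). The proof is completed for lossy links in \S\ref{sec:lossy} and for broadcast in \S\ref{sec:broadcast}. We then translate the result into Kripke semantics (\S\ref{sec:semantics}) and give examples (\S\ref{sec:examples}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
\label{sec:bg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Lattices}

All lattices are finite. The \define{height} of a lattice is the largest number of strict inequalities in a chain. A map $\phi$ is \define{join-preserving} if it preserves $\vee$ and the least element $\bot$. Its \define{residual} $\phi^+(y)=\bigvee\{x \mid \phi(x)\preceq y\}$ is order-preserving and satisfies
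\begin{equation}
\label{eq:adjoint}
\phi(x)\preceq y \iff x\preceq\phi^+(y).
\end{equation}
A subset of a lattice that contains $\bot$ and is closed under joins is a lattice with the same joins. In particular, a family of subsets of a finite set that contains the whole set and is closed under intersection is a lattice under reverse inclusion.

\subsection{Network Sheaves}

Let $G=(V,E)$ be a finite simple graph, and write $N_i$ for the neighbors of $i$. A \define{sheaf of lattices} $\sheaf F$ has lattices $\sheaf F(i)$ and $\sheaf F(ij)$ on nodes and edges, and join-preserving maps $\sheaf F_{i\fc ij}\colon\sheaf F(i)\to\sheaf F(ij)$. A \define{section} is a tuple $(x_i)$ with $\sheaf F_{i\fc ij}(x_i)=\sheaf F_{j\fc ij}(x_j)$ on each edge. If $\tau_t\subseteq V$ is the set of nodes firing at time $t$, the \define{heat flow} of \cite{rg} is
\begin{equation}
\label{eq:heat}
x_i[t+1]=x_i[t]\wedge\bigwedge_{j\in N_i\cap\tau_t}\sheaf F^+_{i\fc ij}\sheaf F_{j\fc ij}(x_j[t]).
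\end{equation}
The large meet is the asynchronous Tarski Laplacian.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix finite nonempty sets $\Sigma$ and $\Lambda$ and a metric space $Y$ of outputs. A \define{link} is an ordered pair $(i,j)$ of adjacent nodes, along which $i$ hears $j$. A \define{network} is a finite simple graph with a label $a_i\in\Sigma$ on each node and a label $\lambda_{ij}\in\Lambda$ on each link. Networks need not be connected. This is harmless, since components evolve independently.

\begin{definition}
A \define{protocol} consists of a set $Q$ of states, a finite set $\Gamma$ of messages, and maps $\iota\colon\Sigma\to Q$, $\mu\colon Q\to\Gamma$ and $o\colon Q\to Y$ giving initial states, messages and outputs. It also has an update rule $\delta$, which takes a state and a finite multiset of \define{letters}, meaning elements of $\Lambda\times\Gamma$, and returns a state. The protocol is \define{event-driven} if $\delta(q,\emptyset)=q$ for all $q$.
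\end{definition}

A \define{firing sequence} specifies the set $N_i[t]\subseteq N_i$ of neighbors that $i$ hears at time $t$. It is a \define{broadcast sequence} if $N_i[t]=N_i\cap\tau_t$ for some sets $\tau_t\subseteq V$. The resulting \define{run} starts at $q_i[0]=\iota(a_i)$ and obeys
\begin{equation}
\label{eq:run}
q_i[t+1]=\delta\Big(q_i[t],\,\{\!\{(\lambda_{ij},\mu(q_j[t])) \mid j\in N_i[t]\}\!\}\Big).
\end{equation}
Three assumptions are in force.

\begin{assumption}[Anonymity]
\label{ass:anon}
One deterministic protocol runs on every network, with no restriction on size, degrees or labels. Agents have no information beyond what \eqref{eq:run} gives them.
\end{assumption}

\begin{assumption}[No Acknowledgment]
\label{ass:ack}
As in \eqref{eq:heat}, an agent's update does not depend on whether its own message was heard.\footnote{In the broadcast regime below, $\delta$ may also depend on whether the agent is scheduled to attempt a broadcast, if attempts can fail unnoticed. Letting every agent attempt at every step reduces this case to \eqref{eq:run}.}
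\end{assumption}

\begin{assumption}[Liveness]
\label{ass:live}
Firing sequences are \define{live}: each $j\in N_i$ belongs to $N_i[t]$ for infinitely many $t$.
\end{assumption}

We consider two regimes.
\begin{enumerate}
\item In the \define{broadcast regime}, $Q$ is finite and all live broadcast sequences are allowed. This is the communication model of \cite{rg}.
\item In the \define{lossy regime}, $Q$ is arbitrary, the protocol is event-driven, and all live firing sequences are allowed.
\end{enumerate}
A protocol \define{computes} $f$ if $o(q_i[t])\to f(G,i)$ for every network $G$, every node $i$ and every allowed sequence. The states need not converge. The problem is to determine which functions $f$ can be computed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Universal Laplacian}
\label{sec:universal}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

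\subsection{Tarski protocols}

We write heat flow in a form that treats the two directions of an edge separately. This keeps the state space independent of the degree.

\begin{definition}
A \define{Tarski protocol} consists of a lattice $\lattice L$, elements $x^a\in\lattice L$ for $a\in\Sigma$, join-preserving maps $\phi_\lambda,\psi_\lambda\colon\lattice L\to\lattice E_\lambda$ for $\lambda\in\Lambda$, and a read-out $\rho\colon\lattice L\to Y$. Agent $i$ starts at $x^{a_i}$, outputs $\rho(x_i[t])$, and updates by
\begin{equation}
\label{eq:tarski}
x_i[t+1]=x_i[t]\wedge\bigwedge_{j\in N_i[t]}\phi^+_{\lambda_{ij}}\psi_{\lambda_{ij}}(x_j[t]).
\end{equation}
\end{definition}

This is an event-driven protocol with $Q=\Gamma=\lattice L$. Its convergence is the standard chaotic iteration argument \cite{cousot,rg}. A \define{round} is a time interval in which every link is used.

\begin{lemma}
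\label{lem:converge}
Let $\lattice L$ have height $h$. Within $h|V|$ rounds, the flow \eqref{eq:tarski} stops at the greatest $\vec x\preceq\vec x[0]$ such that
\begin{equation}
\label{eq:lax}
\phi_{\lambda_{ij}}(x_i)\preceq\psi_{\lambda_{ij}}(x_j)\quad\text{on every link.}
\end{equation}
\end{lemma}
\begin{proof}
If $\vec s\preceq\vec x[t]$ satisfies \eqref{eq:lax}, then $\vec s\preceq\vec x[t+1]$ by \eqref{eq:adjoint}. So the flow stays above every solution below $\vec x[0]$. It descends, and hence changes at most $h|V|$ times. If a round passes without change, then \eqref{eq:lax} holds by \eqref{eq:adjoint}, and the flow has stopped.
\end{proof}

Separating the directions does not take us outside the sheaves of \cite{rg}.

\begin{lemma}
\label{lem:sheaf}
The limit of \eqref{eq:tarski} at $i$ is a coordinate of the limit of \eqref{eq:heat} at $i$, for a sheaf and an initial condition built at each node from its own label and those of its links.
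\end{lemma}
\begin{proof}
Let $\sheaf F(i)$ consist of the tuples $s\in\lattice L^{\{i\}\cup N_i}$ with $\phi_{\lambda_{ij}}(s_i)\preceq\psi_{\lambda_{ij}}(s_j)$ for all $j\in N_i$. This set contains $\bot$ and is closed under joins. Let $\sheaf F(ij)=\lattice L^{\{i,j\}}$, with the coordinate projections as structure maps. Sections then correspond to solutions of \eqref{eq:lax}.

Start node $i$ at the join of all $s\in\sheaf F(i)$ with $s_i\preceq x^{a_i}$. A section lies below this initial condition exactly when its solution lies below $\vec x[0]$. The proof of Lemma~\ref{lem:converge}, applied to \eqref{eq:heat}, shows that heat flow reaches the greatest such section.
\end{proof}

\begin{theorem}[Main Theorem]
\label{thm:main}
Under Assumptions~\ref{ass:anon}--\ref{ass:live}, the following are equivalent for a function $f$:
\begin{enumerate}
\item $f$ is computed by a protocol in the broadcast regime;
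\item $f$ is computed by a protocol in the lossy regime;
\item $f$ is computed by a Tarski protocol.
\end{enumerate}
If the protocol in 1) or 2) has message set $\Gamma$, then the lattice in 3) can be chosen with height at most
\[
h=|\Sigma|+(|\Lambda|+1)|\Gamma|
\]
and with at most $2^h$ elements.
\end{theorem}

Thus any such protocol can be replaced by one that tolerates losses, settles within $h|V|$ rounds, and changes each agent's state at most $h$ times. Lemma~\ref{lem:converge} shows that 3) implies 1) and 2). We turn to the converses.

\subsection{The lattice of a protocol}

We first remove timers from the broadcast regime.

\begin{lemma}
\label{lem:clock}
For each finite-state protocol $\mathcal P$ there is an event-driven one, with states in a subset of $Q$ and the same $\mu$ and $o$, whose live broadcast runs are subsequences of live broadcast runs of $\mathcal P$.
\end{lemma}
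\begin{proof}
Let $g=\delta(\cdot,\emptyset)$, and choose $m\ge1$ with $g^{2m}=g^m$. Use the states $g^m(Q)$, the initial map $g^m\iota$, and the rule $g^{2m-1}\delta$. This protocol is event-driven, because $g^{2m}$ fixes $g^m(Q)$ pointwise. Its runs are obtained from those of $\mathcal P$ by inserting $m$ silent steps at the start and $2m-1$ after each step.
\end{proof}

From here through \S\ref{sec:broadcast}, fix an event-driven protocol. For a letter $u$ write $qu=\delta(q,\{\!\{u\}\!\})$, and extend this action to words. For a set $A$ of letters, let $qA^*$ be the set of states reachable from $q$ by words over $A$, including the empty word. Put
\[
S(q,A)=\mu(qA^*)\subseteq\Gamma .
\]

\begin{definition}
The \define{vocabularies} of a network are the least sets $M_i\subseteq\Lambda\times\Gamma$ such that, on every link,
\begin{equation}
\label{eq:vocab}
\{\lambda_{ij}\}\times S(\iota(a_j),M_j)\subseteq M_i .
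\end{equation}
We write $R_i=\iota(a_i)M_i^*$.
\end{definition}

Equivalently, $M_i$ is the union of the increasing sets given by $M_i^0=\emptyset$ and
\begin{equation}
\label{eq:stages}
M_i^{k+1}=\bigcup_{j\in N_i}\{\lambda_{ij}\}\times S(\iota(a_j),M_j^k).
\end{equation}

\begin{lemma}
\label{lem:lattice}
Every function of the pair $(a_i,M_i)$ is computed by a Tarski protocol within the bounds of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Let $\lattice L$ consist of the triples $(I,U,M)$ of subsets of $\Sigma$, $\Gamma$ and $\Lambda\times\Gamma$ such that
\[
S(\iota(a),M)\subseteq U\quad\text{for all }a\in I.
\]
This family contains the full triple. It is closed under intersection, since $S$ is monotone in its second argument. Order it by reverse inclusion, and order $\lattice E_\lambda=2^\Gamma$ likewise. The maps
\[
\psi_\lambda(I,U,M)=U,\qquad \phi_\lambda(I,U,M)=\{\gamma\mid(\lambda,\gamma)\in M\}
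\]
are join-preserving. Take $x^a=(\{a\},\{\mu\iota(a)\},\emptyset)$.

Condition \eqref{eq:lax} says that the third component at $i$ contains $\{\lambda_{ij}\}\times U_j$. By Lemma~\ref{lem:converge} and the minimality in \eqref{eq:vocab}, the limit at $i$ is $(\{a_i\},\mu(R_i),M_i)$. Define $\rho$ on these triples by the given function, and arbitrarily elsewhere.
\end{proof}

It remains to prove that $f(G,i)$ depends only on $(a_i,M_i)$.

\subsection{Folds and messengers}

A \define{morphism} $\pi\colon H\to G$ is a map of nodes that preserves adjacency and all labels. We say that $y$ lies \define{over} $\pi(y)$. A morphism is a \define{fold} if each node $y$ has a neighbor over each neighbor of $\pi(y)$. When we join nodes lying over adjacent nodes of $G$, the new edge takes its labels from $G$.

Induction on time gives the following fact, which we use freely. If $H$ has a morphism to $G$ and its nodes hear one letter at a time, then a node over $i$ hears only letters of $M_i$ and stays in $R_i$.

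\begin{lemma}
\label{lem:fold}
If $f$ is computed in either regime and $\pi\colon H\to G$ is a fold, then $f(H,y)=f(G,\pi(y))$.
\end{lemma}
\begin{proof}
In the lossy regime, use every link of $G$ at every time. On $H$, let each $y$ hear exactly one neighbor over each neighbor of $\pi(y)$, rotating through the choices. Both sequences are live, and $q_y[t]=q_{\pi(y)}[t]$ for all $t$.

In the broadcast regime, choose $m\ge1$ with $qu^{2m}=qu^m$ for all $q$ and $u$. Let the nodes of $G$ take turns cyclically, each firing alone $m$ times in a row. On $H$, replace the turn of $j$ by successive turns of the nodes over $j$. These nodes are pairwise nonadjacent, so their states do not change meanwhile. If $q_y=q_{\pi(y)}$ for all $y$ beforehand, a node over $i\in N_j$ hears $(\lambda_{ij},\mu(q_j))$ a positive multiple of $m$ times, and the other nodes hear nothing. So the equality persists, and the limits agree.
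\end{proof}

\begin{lemma}
\label{lem:messenger}
Let $(\lambda,\gamma)\in M_i$. There are a neighbor $j$ of $i$ with $\lambda_{ij}=\lambda$, a fold $T\to G$, a node $y$ over $j$, and a list of distinct nodes of $T$ other than $y$, such that firing the list in order leaves $y$ with message $\gamma$.
\end{lemma}

We call $T$ a \define{messenger} for this letter, and $y$ its \define{root}.

\begin{proof}
Induct on the stage in \eqref{eq:stages}. Write $\gamma=\mu(\iota(a_j)u_1\cdots u_r)$, where the $u_k\in M_j$ belong to an earlier stage. Take a copy of $G$ and let $y$ be its node $j$. Join $y$ to the roots of disjoint messengers for $u_1,\dots,u_r$. Fire their lists, and then their roots in order.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gossip on Lossy Links}
\label{sec:lossy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Suppose the protocol computes $f$ in the lossy regime. Let $(G,v)$ and $(G',v')$ have the same label $a$ and vocabulary $M$. We show that $f(G,v)=f(G',v')$. If $M$ is empty, both nodes are isolated and both values are $o(\iota(a))$, so assume it is not. In this section links are used one at a time, and the broadcasts of Lemma~\ref{lem:messenger} are carried out link by link.

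\subsection{Letters that recur}

A \define{gadget} is a network with a fold to $G$ and a root $y$ over a neighbor $j$ of $v$, or the same for $(G',v')$. Messengers for letters of $M$ are gadgets. We will join the roots of several gadgets to a single node with label $a$, called the \define{probe}, using the labels of the edge $vj$. The gadget \define{offers} the letter $(\lambda_{vj},\mu(q_y))$. An \define{input} $\gamma$ is the event that $y$ hears $(\lambda_{jv},\gamma)$. For gadgets over $G'$, read $v'$ for $v$.

Let $\Pi\subseteq\Gamma$. A \define{$\Pi$-history} of a gadget is an infinite sequence of uses of its internal links and of inputs from $\Pi$, starting from the initial states. It must use each internal link infinitely often and contain infinitely many inputs. Let $E(\Pi)$ be the set of letters offered infinitely often in some $\Pi$-history of some gadget. The map $E$ is monotone.

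\begin{lemma}
\label{lem:minimal}
There are $q\in\iota(a)M^*$, $A\subseteq M$ and $\Pi\subseteq\Gamma$ such that $E(\Pi)=A$ and $S(q',A)=\Pi$ for all $q'\in qA^*$.
\end{lemma}
\begin{proof}
Call $(q,A)$ admissible if $q\in\iota(a)M^*$ and $E(S(q,A))\subseteq A\subseteq M$. The pair $(\iota(a),M)$ is admissible. Indeed, inputs from $S(\iota(a),M)$ are heard as letters of $M_j$, so the root stays in $R_j$ and offers only letters of $M$.

Choose an admissible pair that minimizes $|A|+|S(q,A)|$, and put $\Pi=S(q,A)$. By monotonicity $(q,E(\Pi))$ is admissible, and $S(q,E(\Pi))\subseteq\Pi$. Minimality gives $E(\Pi)=A$. For $q'\in qA^*$, the pair $(q',A)$ is admissible and $S(q',A)\subseteq\Pi$. Minimality again gives equality.
\end{proof}

Fix these $q$, $A$ and $\Pi$. Suppose the probe has a state in $qA^*$, and an attached gadget has so far had only inputs from $\Pi$. To \define{serve} the gadget, use each internal link once and let the root hear the probe. Repeat this until the gadget offers a letter of $A$, and then let the probe hear the root.

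The repetition ends. Otherwise we would have a $\Pi$-history in which one of the finitely many letters outside $A=E(\Pi)$ is offered infinitely often. Serving uses every link of the gadget, including both links to the probe, and moves the probe by one letter of $A$.

\begin{lemma}
\label{lem:steer}
For every $q'\in qA^*$, both $f(G,v)$ and $f(G',v')$ lie in the closure of $o(q'A^*)$.
\end{lemma}
\begin{proof}
Attach to the probe a messenger over $G$ for each letter of $M$. For each $j\in N_v$, attach also a copy of $G$ rooted at $j$. This network folds to $G$, with the probe over $v$.

Run the messengers' lists. Hearing a root does not change that root, so the probe can now be made to hear any word over $M$. Bring it to $q'$, and then serve all gadgets cyclically forever. The sequence is live and the probe stays in $q'A^*$. Its output tends to $f(G,v)$ by Lemma~\ref{lem:fold}. The same argument applies to $G'$.
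\end{proof}

\subsection{A run that does not converge}

Suppose that $f(G,v)$ and $f(G',v')$ are at distance $3\varepsilon>0$. For each $u\in A$, fix a gadget and a $\Pi$-history in which it offers $u$ infinitely often. Attach two copies $D_u^0,D_u^1$ of it to a probe. Attach also a messenger for each letter of $M$, run their lists, and bring the probe to $q$. From now on the probe will hear only letters of $A$.

To \define{advance} $D_u^s$, follow its history until every internal link has been used again, another input has occurred, and it offers $u$. Whenever the history calls for an input $\gamma$, first move the probe by a word over $A$ to a state with message $\gamma$. Lemma~\ref{lem:minimal} provides such a word. It can be delivered as long as other gadgets are offering all the letters of $A$.

Advance every $D_u^0$, using the messengers to move the probe. Then run phases $s=0,1,0,1,\dots$. At the start of phase $s$, each $D^s_u$ offers $u$. We use these gadgets to move the probe, and their states do not change during the phase.
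\begin{enumerate}
\item Let the probe hear the root of each $D_u^s$.
\item By Lemma~\ref{lem:steer}, move the probe's output to within $\varepsilon$ of $f(G,v)$, and then to within $\varepsilon$ of $f(G',v')$.
\item Advance every $D_u^{1-s}$.
\item Serve every messenger.
\end{enumerate}
Any two consecutive phases use every link, yet the probe's output does not converge. This contradiction and Lemma~\ref{lem:lattice} prove that 2) implies 3) in Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gossip by Broadcast}
\label{sec:broadcast}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The preceding argument fails for broadcast, because a probe that speaks to one gadget disturbs all the others. We use a different construction, which also applies when the limit depends on the firing sequence.

\begin{theorem}
\label{thm:broadcast}
Suppose the outputs of a finite-state protocol converge on every network under every live broadcast sequence. Then there is a function $g$, computed by a Tarski protocol within the bounds of Theorem~\ref{thm:main}, with the following property. Every network $G$ is contained in a network $H$ that has a fold to $G$ equal to the identity on $G$, and some live broadcast sequence on $H$ gives the limiting output $g(G,i)$ at every node $i$ of $G$.
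\end{theorem}

If the protocol computes $f$, then $g(G,i)=f(H,i)=f(G,i)$ by Lemma~\ref{lem:fold}. So Theorem~\ref{thm:broadcast} completes the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:clock} we may take the protocol to be event-driven. In this section nodes fire one at a time.

\subsection{Profiles}

Once a node has fired, all its neighbors have heard it, and it may no longer be possible to give it every letter of its vocabulary. For $\gamma\in\mu(R_i)$, we record what remains:
\[
M_i(\gamma)=\bigcup_{j\in N_i}\{\lambda_{ij}\}\times\mu\big(R_j\,(\lambda_{ji},\gamma)\,M_j^*\big).
\]
Since $(\lambda_{ji},\gamma)\in M_j$, we have $M_i(\gamma)\subseteq M_i$.

\begin{definition}
A \define{preparation} is a fold $H\to G$ together with a list of distinct nodes of $H$, fired in order. The \define{profile} of a node $z$ over $i$ is the pair $(A_z,q_z)$. Here $q_z$ is its final state, $A_z=M_i$ if $z$ did not fire, and $A_z=M_i(\gamma)$ if it fired the message $\gamma$.

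Profiles $(A,q)$ and $(A',q')$ are \define{$(\lambda,\lambda')$-compatible} if
\[
\{\lambda\}\times S(q',A')\subseteq A\quad\text{and}\quad\{\lambda'\}\times S(q,A)\subseteq A'.
\]
\end{definition}

The next lemma says that $A_z$ bounds what $z$ can hear later, and that every letter within this bound can be supplied.

\begin{lemma}
\label{lem:prep}
In any preparation the following hold.
\begin{enumerate}
\item Adjacent nodes $z,y$ have $(\lambda_{zy},\lambda_{yz})$-compatible profiles.
\item Given $z$ and $u\in A_z$, one can enlarge the preparation, joining a new piece to $z$ by a single edge, so that the profile of $z$ becomes $(A_z,q_zu)$ and all other old nodes keep their profiles.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $z,y$ lie over $i,j$. Since $A_y\subseteq M_j$, we have $q_yA_y^*\subseteq R_j$. If $z$ fired $\gamma$, then $y$ heard it, so moreover $q_yA_y^*\subseteq R_j(\lambda_{ji},\gamma)M_j^*$. In either case $\{\lambda_{ij}\}\times S(q_y,A_y)\subseteq A_z$. The other inclusion is symmetric.

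2) If $z$ did not fire, join it to the root of a messenger for $u$. Append the messenger's list and then its root.

If $z$ lies over $i$ and fired $\gamma$, write
\[
u=\big(\lambda_{ij},\,\mu(\iota(a_j)\,w\,(\lambda_{ji},\gamma)\,w')\big),\qquad w,w'\in M_j^*.
\]
Join $z$ to the node $y$ over $j$ in a new copy of $G$. Join $y$ to the roots of new messengers, one for each position of $w$ and $w'$. Fire, in this order, the messengers' lists, the roots for $w$, the old list, the roots for $w'$, and $y$. Then $y$ hears $w(\lambda_{ji},\gamma)w'$. The only new event at an old node is that $z$ hears $u$ at the end.
\end{proof}

\subsection{Confining the states}

The nodes added in Lemma~\ref{lem:prep} must keep firing. We now limit their later influence.

Let $\Omega_0$ be the finite set of all profiles that occur in preparations over any network. By Lemma~\ref{lem:prep}, if $(A,q)\in\Omega_0$ and $u\in A$, then $(A,qu)\in\Omega_0$. For $W\subseteq\Omega_0$, a \define{$W$-move} is a step
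\[
(A,q)\longmapsto\big(A,\,q(\lambda,\mu(q'))\big),
\]
where $(A,q)$ and some $(A',q')\in W$ are $(\lambda,\lambda')$-compatible for some $\lambda'$. The letter used belongs to $A$, so $\Omega_0$ is closed under all moves.

Let $\Omega_{k+1}$ consist of those $c\in\Omega_k$ that are recurrent under $\Omega_k$-moves, meaning that every profile reachable from $c$ by such moves can return to $c$ by such moves. A successor of a recurrent profile is recurrent. By induction, therefore,
\begin{equation}
\label{eq:closed}
\Omega_k\text{ and }\Omega_{k+1}\text{ are closed under }\Omega_k\text{-moves.}
\end{equation}
Fix $K$ with $\Omega_K=\Omega_{K+1}$, and call this set $\Omega$. It splits into \define{classes}, each closed and strongly connected under $\Omega$-moves. Within a class, $A$ and $qA^*$ are constant. Hence a class has at most $|Q|$ elements, and compatibility depends only on classes.

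Every vertex of a finite directed graph reaches a recurrent vertex. Applying this $K$ times shows that
\begin{equation}
\label{eq:reach}
(A,q)\in\Omega_0\ \Longrightarrow\ (A,qw)\in\Omega\text{ for some }w\in A^*.
\end{equation}

Consider a network in which each node $z$ has a current state $q_z$ and a fixed set of letters $A_z$. We call $(A_z,q_z)$ its profile here too. A set $C$ of nodes is \define{shielded} if all profiles lie in $\Omega_0$, adjacent nodes have compatible profiles as in Lemma~\ref{lem:prep}, and all nodes within distance $K$ of $C$ have profiles in $\Omega$.

\begin{lemma}
\label{lem:shield}
\begin{enumerate}
\item If a set $C$ of nodes in a preparation has profiles in $\Omega$, the preparation can be enlarged, without changing those profiles, so that $C$ is shielded.
\item If $C$ is shielded, then the profile of each node of $C$ stays in its class under all further firing.
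\end{enumerate}
\end{lemma}
\begin{proof}
1) For $d=1,\dots,K$ in turn, bring each node at distance $d$ from $C$ into $\Omega$, using \eqref{eq:reach} and Lemma~\ref{lem:prep}. Stage $d$ adds finitely many nodes, all at distance greater than $d$, and changes no old distances.

2) Suppose $z$ hears a neighbor $y$. By compatibility the letter belongs to $A_z$. So the profile of $z$ stays in $\Omega_0$, the set $S(q_z,A_z)$ can only shrink, and compatibility persists.

We claim that a node $z$ at distance $d\le K$ from $C$ always has its profile in $\Omega_{K+1-d}$. This holds at the start. If it holds before $y$ fires, then $y$, being at distance at most $d+1$, has its profile in $\Omega_{K-d}$. So $z$ makes an $\Omega_{K-d}$-move, and \eqref{eq:closed} preserves the claim. For $d=0$, every move is an $\Omega$-move.
\end{proof}

\subsection{Visiting a class forever}

Convergence enters only in the next lemma. Its proof uses three layers of agents, each of which in turn restores the next.

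\begin{lemma}
\label{lem:constant}
The output $o(q)$ is constant on each class.
\end{lemma}
\begin{proof}
We build a network and a live run in which every class is traversed infinitely often.

\emph{The network.} For each $c\in\Omega$, take a preparation in which a node $z$ has profile $c$ and $\{z\}$ is shielded. Add a twin $z^\circ$ with the same label, neighbors and link labels as $z$, and leave it out of the list. It hears what $z$ hears, so it ends in the same state. With $A_{z^\circ}=A_z$, it has profile $c$, and $\{z^\circ\}$ is shielded. Call the result $T_c$.

Put $J=\Omega\times\Lambda\times\Lambda$ and
\[
\ell=|J|\,|Q|^2,\qquad \varepsilon=4^{-\ell}/|Q| ,
\]
and choose $n=2^r>4|J|/\varepsilon^2$. The \emph{core} consists of the nodes
\[
(s,\alpha,\xi)\in(\mathbb Z/3)\times J\times\mathbb F_2^r .
\]
We call $s$ the layer, and call the $n$ nodes with given $(s,\alpha)$ a group. If $\alpha$ has first component $c$, then the node $(s,\alpha,\xi)$ is the twin in its own copy of $T_c$.

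Let $\alpha$ have first component $c$, and let $\beta=(c',\lambda,\lambda')$. Join $z=(s+1,\alpha,\xi)$ to $y=(s,\beta,\eta)$ exactly when $c,c'$ are $(\lambda,\lambda')$-compatible and $\langle\xi,\eta\rangle=1$. Set $\lambda_{zy}=\lambda$ and $\lambda_{yz}=\lambda'$. As there are three layers, the graph is simple.

Fire the lists of all the copies. No core node fires, so the copies do not interact, and afterwards the core is shielded. By Lemma~\ref{lem:shield}, each core node stays forever in the class of the first component of its index $\alpha$.

Call a layer \emph{ready} if, in each of its groups, at least $\varepsilon n$ nodes have exactly that first component as their profile. At this point every layer is ready.

\emph{A counting estimate.} Say that $\eta$ \emph{splits} a set $B\subseteq\mathbb F_2^r$ if $\langle\cdot,\eta\rangle$ takes each value on at least a quarter of $B$. Orthogonality of characters gives
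\[
\sum_\eta\Big(\sum_{\xi\in B}(-1)^{\langle\xi,\eta\rangle}\Big)^2=n|B| .
\]
If $\eta$ does not split $B$, its term exceeds $|B|^2/4$. So when $|B|\ge\varepsilon n$, at most $4/\varepsilon$ vectors fail to split $B$. By the choice of $n$, any set of at least $\varepsilon n$ vectors contains one that splits $|J|$ given sets of size at least $\varepsilon n$ simultaneously.

\emph{Restoring a layer.} Suppose layer $s$ is ready. We make layer $s+1$ ready, whatever its present profiles, by firing only nodes of layer $s$. These are pairwise nonadjacent, so layer $s$ remains ready throughout.

For each $\alpha\in J$, let $B_\alpha$ be a largest set of nodes with a common profile in the group $(s+1,\alpha)$. Regard it as a subset of $\mathbb F_2^r$. It has at least $n/|Q|$ elements. Choose a walk of at most $|Q|^2$ $\Omega$-moves that starts at this common profile, visits its whole class, and ends at the first component $c$ of $\alpha$. We perform the moves of all these walks one at a time.

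Consider the next move for $\alpha$, given by $c'\in\Omega$ and $(\lambda,\lambda')$. Compatibility depends only on classes, so $c,c'$ are $(\lambda,\lambda')$-compatible. In the group $(s,(c',\lambda,\lambda'))$, at least $\varepsilon n$ nodes have profile $c'$. Fire one whose vector $\eta$ splits every $B_\beta$.

Replace $B_\alpha$ by its part with $\langle\xi,\eta\rangle=1$. These nodes heard the broadcast and made the desired move. Replace every other $B_\beta$ by its part with $\langle\xi,\eta\rangle=0$. These nodes heard nothing. Each set still has a common profile and keeps at least a quarter of its elements.

There are at most $\ell$ moves, so every set has at least $\varepsilon n$ elements at all times, as the estimate requires. At the end, layer $s+1$ is ready, and each node remaining in $B_\alpha$ has visited its whole class.

\emph{The run.} Proceed in phases $s=0,1,2,0,\dots$. In phase $s$, first fire each node of layer $s$. Then fire each non-core node in the copies belonging to layer $s+1$. No node of layer $s$ hears any of these broadcasts, so that layer is still ready. Finally, restore layer $s+1$.

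Every node fires in any three consecutive phases. If $o$ were not constant on some class, then some core node would change its output in each phase. The core is finite, so one node would change its output infinitely often. As $o(Q)$ is finite, this contradicts convergence.
\end{proof}

We can now prove Theorem~\ref{thm:broadcast}.

\begin{proof}
For each pair $(a,M)$ with $(M,\iota(a))\in\Omega_0$, use \eqref{eq:reach} to fix a state $q_{a,M}\in\iota(a)M^*$ with $(M,q_{a,M})\in\Omega$. Given $G$, start from the preparation with $H=G$ and the empty list. In it, node $i$ has profile $(M_i,\iota(a_i))$. So we may define
\[
g(G,i)=o(q_{a_i,M_i}),
\]
and Lemma~\ref{lem:lattice} gives a Tarski protocol that computes $g$.

By Lemma~\ref{lem:prep}, enlarge the preparation until each node $i$ of $G$ has profile $(M_i,q_{a_i,M_i})$. By Lemma~\ref{lem:shield}, enlarge it further until the nodes of $G$ are shielded. After its list, fire all nodes of $H$ cyclically forever. Each node $i$ of $G$ stays in its class, so by Lemma~\ref{lem:constant} its output stays equal to $g(G,i)$.
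\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Semantics}
\label{sec:semantics}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Kripke semantics}

A network is itself a Kripke model \cite{fagin}. Its states are the nodes, its atoms are the labels in $\Sigma$, and it has one relation for each $\lambda\in\Lambda$. The formula $P_\lambda\Phi$ holds at $i$ if $\Phi$ holds at some neighbor $j$ with $\lambda_{ij}=\lambda$. Its dual is $K_\lambda=\neg P_\lambda\neg$.

\begin{definition}
A \define{positive formula} is built from atoms, variables, $\mathtt{true}$ and $\mathtt{false}$ by means of $\wedge$, $\vee$ and the $P_\lambda$. A finite system of equations $X_k=\Phi_k$ with positive right-hand sides has a least solution on each network. A property of nodes is \define{inductive} if it is a component of that solution, for one system on all networks.
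\end{definition}

The complements of inductive properties are greatest fixed points built from the $K_\lambda$. Common knowledge of an atom $a$, the greatest solution of $X=\bigwedge_\lambda K_\lambda(a\wedge X)$, is an example.

\begin{theorem}
\label{thm:logic}
In each of the two regimes, $f$ is computable if and only if it takes finitely many values and each of its level sets is a Boolean combination of inductive properties.
\end{theorem}
\begin{proof}
If $f$ is computable, we have shown that it is a function of $(a_i,M_i)$. Atoms are inductive. By \eqref{eq:vocab}, the properties $u\in M_i$ form the least solution of
\[
X_{(\lambda,\gamma)}=P_\lambda\bigvee_{(a,A):\ \gamma\in S(\iota(a),A)}\Big(a\wedge\bigwedge_{u\in A}X_u\Big).
\]

Conversely, merge the finitely many systems involved into one. Let each agent store and broadcast a set of its subformulae and variables. The set contains $\mathtt{true}$ and the agent's atom, and is kept closed under introducing $\wedge$ and $\vee$ and under passing from $\Phi_k$ to $X_k$. On hearing a set containing $\Phi$ along a link labeled $\lambda$, the agent adds $P_\lambda\Phi$ if this is a subformula.

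Every stored formula holds in the least solution. The sets grow, so they stabilize, and by liveness they are then closed under all these rules. Hence the stored variables give exactly the least solution, from which $f$ can be read. This protocol belongs to both regimes.
\end{proof}

\subsection{Morphisms}

\begin{corollary}
\label{cor:chain}
Let $f$ be computed in either regime with message set $\Gamma$. Along any chain of morphisms $(G_1,i_1)\to(G_2,i_2)\to\cdots$ preserving the marked nodes, the value of $f$ changes at most $|\Lambda||\Gamma|$ times. If there are such morphisms in both directions between two marked networks, then $f$ agrees on them.
\end{corollary}
\begin{proof}
For a morphism $\pi$, the sets $M_{\pi(i)}$ satisfy \eqref{eq:vocab} on its domain. So $M_i\subseteq M_{\pi(i)}$, while $a_i=a_{\pi(i)}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
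\section{Examples}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Threat detection}

Let $|\Lambda|=1$ and $\Sigma=\{a,b\}$, where $a$ marks a threat. Call a sensor \define{safe} if no neighbor has label $a$. Safety, $K\neg a$, is computable by Theorem~\ref{thm:logic}. Having a safe neighbor, $PK\neg a$, is not.

Indeed, let $G$ be a path $i,j,k$ with labels $b,b,a$. Form $H$ by attaching a leaf with label $b$ to $i$. Then $G\subset H$, and sending the leaf to $j$ gives a morphism back. But $i$ has a safe neighbor only in $H$, so Corollary~\ref{cor:chain} excludes this property.

The example also shows that two hypotheses are needed. Let agents announce their labels. Call an agent \define{clear} until it first hears the label $a$, and \define{alerted} afterwards.

\emph{Finite messages.} Let each agent count the letters it has heard. A clear agent announces its current count, and an alerted agent announces its count at the moment of alert. An agent outputs $1$ when it has heard a clear count that exceeds all the alerted counts it has heard. The count of a safe neighbor grows without bound, whereas every clear count of an unsafe neighbor is eventually matched or exceeded by its alerted count. So with infinite $\Gamma$, the property is computable on lossy links.

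\emph{No acknowledgment.} Suppose broadcasts are reliable and agents know when they fire. Let an agent flag its first broadcast after being alerted. Outputs start at $0$, return to $0$ on hearing a flag, and otherwise become $1$ on hearing a clear neighbor. After the last flag that an agent hears, it hears a clear neighbor if and only if it has a safe one. So without Assumption~\ref{ass:ack}, finite memory suffices.

\subsection{Cycle detection}
\label{sec:cycles}

Let the link labels be \emph{forward} and \emph{backward}. Consider the property that an infinite forward walk starts at $i$, as arises in detecting a circular wait. It is preserved by morphisms and invariant under folds, so neither Corollary~\ref{cor:chain} nor Lemma~\ref{lem:fold} excludes it. Nevertheless it is computable in neither regime.

Give all nodes the same label, and wrap an oriented path with $2d+1$ nodes around an oriented triangle. By induction on $k$, the stages $M^k$ of \eqref{eq:stages} agree with those of the triangle at all nodes within distance $d-k$ of the center. On the triangle, the stages stabilize. So for large $d$, the vocabulary of the center contains that of its image, and the morphism gives the reverse inclusion. Every computable function therefore agrees on these two nodes, but only the triangle has an infinite forward walk.

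\subsection{The size of the lattice}

Let $|\Lambda|=1$ and $\Sigma=\{0,1,\dots,k\}$. Let $f(G,i)=1$ if $a_i=0$ and each of the labels $1,\dots,k$ occurs in $N_i$, and let $f(G,i)=0$ otherwise.

A protocol with $\Gamma=\Sigma$ and $2k+1$ states computes $f$. Each agent broadcasts its label. An agent labeled $0$ keeps a counter $c\in\{0,\dots,k\}$, initially $0$, increments it on hearing the label $c+1$, and outputs $1$ when $c=k$. Theorem~\ref{thm:main} gives a lattice with at most $2^{3(k+1)}$ elements.

Every Tarski protocol for $f$ needs at least $2^k$ elements. Take nodes $1,\dots,k$ with those labels. For each $B\subseteq\{1,\dots,k\}$, add a node labeled $0$ and adjacent to exactly $B$, and let $x_B$ be its limit. Since the flow descends and $\phi^+\psi$ preserves order,
\[
x_B=x^0\wedge\bigwedge_{j\in B}\phi^+\psi(x_j),
\]
where $x_j$ is the limit at $j$. Hence $x_{B\cup B'}=x_B\wedge x_{B'}$.

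Suppose $x_B=x_{B'}$ with $j\in B\setminus B'$, and let $C$ be the complement of $B$. Then $x_{B\cup C}=x_{B'\cup C}$. But the first of these nodes must output $1$, while the second, which is not adjacent to $j$, must output $0$. So the $2^k$ elements $x_B$ are distinct.

\end{document}
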